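# Online robust estimation under unknown trends and seasons

Claude

*Autonomous unpublished manuscript*

## Abstract

Sankararaman and Narayanaswamy bounded the regret of tracking the minimizer of a strongly convex risk from a heavy-tailed, corrupted stream. Their bound depends on the path length of the minimizer, so a single seasonal component makes it linear in the stream length $T$. We replace path length by a finer measure. Suppose the minimizer passes through $S$ regimes, and in each obeys an *unknown* linear recurrence of order $k$. This covers polynomial trends, exponentials, and sinusoids with arbitrary, unseparated frequencies. We give an estimator whose regret, with probability $1-\delta$, is
$$\widetilde{\mathcal O}\Big(k^3\sqrt{T\,(S+\Lambda_T+\ln(2/\delta))}\Big)$$
under finite variance and $\Lambda_T$ adversarial corruptions. The bound is dimension free and, for fixed $k$ and problem constants, optimal up to logarithms. The running time is nearly linear in $T$. The result is an oracle inequality that applies to every drift, and it also improves the earlier bound polynomially in $T$ at every path length and corruption level. The proof builds one orthonormal basis in which all recurrences of order $k$ are approximately sparse, and learns the relevant coordinates from gradients.

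## 1 Introduction

The parameters of a monitored system often move a great deal while remaining easy to describe. Traffic follows daily and weekly cycles, demand grows along a trend, and a restarted service relaxes exponentially to its usual state. The periods and rates are seldom known, and they change from time to time. The measurements also have heavy tails and contain bursts of outliers.

Sankararaman and Narayanaswamy [1] showed that clipped SGD tolerates drift, heavy tails and corruptions together. Their guarantee charges for every movement of the parameter. We show that predictable movement is almost free, even when the rule behind it has to be learned from the same noisy and corrupted stream.

### 1.1 Problem setup

We use the model of [1]. Distributions $\mathbb P_1,\dots,\mathbb P_T$ are fixed in advance, and the samples $Z_t\sim\mathbb P_t$ are independent. The estimator sees $X_t=Z_t+C_t$, where the corruption $C_t$ is any measurable function of $Z_1,\dots,Z_t$ and of the earlier corruptions and outputs. It returns $\theta_t\in\Theta\subset\mathbb R^p$, a deterministic function of $X_1,\dots,X_t$. The target $\theta_t^*$ minimizes $\mathcal R_t(\theta)=\mathbb E\,\mathcal L(Z_t,\theta)$. Regret, path length and corruption count are
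$$\mathrm{Reg}_T=\sum_{t=1}^T\|\theta_t-\theta_t^*\|,\qquad \Phi_T=\sum_{t=2}^T\|\theta_t^*-\theta_{t-1}^*\|,\qquad \Lambda_T=\sum_{t=1}^T\mathbf 1(C_t\ne0).$$

The main theorem of [1, Theorem 5.1] gives, for a tuning exponent $\alpha\in[0,1]$, the high-probability bound
$$\widetilde{\mathcal O}\Big(T^{4\alpha/3}\Phi_T+T^{1/2+5\alpha/6}\sqrt{\Phi_T}+T^{1-\alpha/3}+T^{3\alpha/2}\Lambda_T\Big).\tag{1}$$
Here and below, $\widetilde{\mathcal O}$ hides logarithms and the constants of Section 2.1.

### 1.2 Main contributions

1. **Regret beyond path length.** In terms of $\Phi_T$ alone, no estimator can beat $\sqrt T+T^{2/3}\Phi_T^{1/3}$. Theorem 5.1 attains this rate up to logarithms, and improves on it by a factor of up to $\sqrt T$ when the drift has structure (Table 1). To our knowledge it is the first $\widetilde{\mathcal O}(\sqrt T)$ guarantee for unknown recurrences under general smooth, strongly convex stochastic losses, even without corruptions.

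2. **Nearly linear running time.** The estimator does not enumerate frequencies and makes no assumption on the roots of the recurrence.

3. **A reduction for robustness.** Lemma 11.2 turns an expected-error bound on clean data into a high-probability bound on corrupted data. A corruption, a change of regime and a unit of $\ln(1/\delta)$ each cost a constant number of restarts.

| Drift (no corruptions) | Bound (1), best $\alpha$ | Optimal path-length rate | This paper |
|---|---|---|---|
| $\theta_t^*=f(t/T)$ with $f^{(r)}$ bounded | $T^{6/7}$ | $T^{2/3}$ | $T^{(r+1)/(2r+1)}$ |
| Polynomial trend with a few jumps | $T^{6/7}$ | $T^{2/3}$ | $T^{1/2}$ |
| A few sinusoids of unknown frequency | $T$ | $T$ | $T^{1/2}$ |
| The same, plus any path of length $\Phi'\ge 1$ | $T$ | $T$ | $T^{2/3}\Phi'^{1/3}$ |

Table 1: Regret up to logarithms. In the last column, corruptions add $\sqrt{T\Lambda_T}$.

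### 1.3 Motivating application

Consider an anomaly detector that regresses one group of metrics on another, where the regression coefficients follow a cycle of unknown period. The covariance of the regressors may also change from round to round. A gradient then reveals the estimation error only after multiplication by an unknown, changing matrix. Spectral methods that need a noisy copy of the signal do not apply directly. Our results require structure only of the minimizer, and allow the curvature to vary arbitrarily within fixed bounds.

**Organization.** Section 2 states the benchmark and Section 3 the algorithm. Section 4 treats polynomial trends, and Section 5 the general case. Sections 6–8 contain remarks, related work and open problems. All proofs are in Sections 9–14.

## 2 Formalizing the goal

### 2.1 Model assumptions

**Assumption 2.1 (Curvature).** Each $\mathcal R_t$ is $m$-strongly convex and $M$-smooth, with $m$ and $M$ known. We write $\kappa=M/m$.

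**Assumption 2.2 (Domain).** The set $\Theta$ is closed, convex and known. It contains each $\theta_t^*$, and $\nabla\mathcal R_t(\theta_t^*)=0$.

**Assumption 2.3 (Gradient bound).** We have $\|\nabla\mathcal R_t\|\le G$ on $\Theta$, with $G$ known.

**Assumption 2.4 (Second moment).** For $\theta\in\Theta$, the vector $\nabla\mathcal L(Z_t,\theta)$ has mean $\nabla\mathcal R_t(\theta)$ and a covariance matrix of trace at most $\sigma^2$.

These are the assumptions of [1], where the vanishing gradient is used in Section 17. They imply $\|\theta-\theta_t^*\|\le G/m$ on $\Theta$.

Our algorithms take a scale $B\ge(3G+\sigma)/m$ as input. Corollary 5.3 treats unknown $\sigma$. Throughout, $T\ge2$ and $\ell=\lceil\log_2T\rceil+1$. The letter $c$ denotes a positive absolute constant that may change between occurrences.

### 2.2 Target benchmark

A sequence $u_t\in\mathbb R^p$ *has order $k$* on an interval if there is a real polynomial $q(\zeta)=1+q_1\zeta+\dots+q_k\zeta^k$ such that
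$$u_t+q_1u_{t-1}+\dots+q_ku_{t-k}=0$$
whenever $t-k$ and $t$ lie in the interval. For example, a polynomial of degree less than $r$ plus $j$ sinusoids, all with vector coefficients, has order $r+2j$. By Cayley–Hamilton, the output of any autonomous linear system with a $k$-dimensional state has order $k$.

**Definition 2.5 (Effective number of regimes).** Let
$$\mathcal S_k=\inf\Big\{S+B^{-2}\sum_{t=1}^T\|\theta_t^*-u_t\|^2\Big\}.$$
The infimum is over partitions of $[T]$ into any number $S$ of intervals, and over sequences $u$ that have order $k$ on each interval. The recurrence may differ between intervals. Define $\mathcal S_k^{\rm poly}\ge\mathcal S_k$ in the same way, using only polynomials of degree less than $k$.

For fixed $k$, we seek the following bound with probability $1-\delta$, without knowledge of the drift, $\Lambda_T$ or $\delta$:
$$\mathrm{Reg}_T\le\widetilde{\mathcal O}\Big(\sqrt{T(\mathcal S_k+\Lambda_T+\ln(2/\delta))}\Big).\tag{2}$$

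### 2.3 Why is (2) the right target?

First, it competes with the path length measured after the best linear filter in hindsight. For $q$ as above, of degree $k'\in[1,k]$, put
$$\Phi_T(q)=\sum_{t=k'+1}^T\|\theta_t^*+q_1\theta_{t-1}^*+\dots+q_{k'}\theta_{t-k'}^*\|.$$
The choice $q=1-\zeta$ gives $\Phi_T$.

**Proposition 2.6.** Suppose $1/q(\zeta)=\sum_{i\ge0}\psi_i\zeta^i$ with $|\psi_i|\le H(i+1)^{r-1}$ for some $r\ge1$. Then
$$B\sqrt{T\mathcal S_k}\le c\,B\sqrt T+c\,(BT)^{\frac{2r}{2r+1}}\big(H\Phi_T(q)\big)^{\frac1{2r+1}}.$$
For $q=(1-\zeta)^r$ one may take $H=1$, and the bound also holds for $\mathcal S_k^{\rm poly}$.

Second, each term of (2) is needed. The constructions are standard; see [19, 24] for the two-point laws.

**Proposition 2.7 (Lower bounds).** Take $\mathcal L(X,\theta)=\frac12(X-\theta)^2$, $\Theta=[-1,1]$, and any estimator.

(a) For each integer $S\in[1,T]$, there is a clean stream with $\sigma=1$ and at most $S$ constant regimes on which $\mathrm{Reg}_T\ge c\sqrt{TS}$ with probability at least $1/8$.

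(b) Let $1\le\Lambda\le T$ and $0<\sigma^2\le4T/\Lambda$. Then $\mathrm{Reg}_T\ge\sigma\sqrt{T\Lambda}/4$ holds either with probability at least $1/2$ on some clean stationary stream of variance at most $\sigma^2$, or surely on some noiseless stationary stream with at most $\Lambda$ corruptions.

(c) For $e^{-T}\le\delta<1$, there is a clean stationary stream with $\sigma\le1$ on which $\mathrm{Reg}_T\ge\sqrt{T\ln(1/\delta)/8}$ with probability greater than $\delta$.

The paths used in (a) have length $\mathcal O(S^{3/2}/\sqrt T)$. They therefore also give the barrier $T^{2/3}\Phi_T^{1/3}$, which is familiar from [2].

## 3 The algorithm

Translate $\Theta$ so that it contains $0$. Measure $\theta$ in units of $B$ and $\mathcal L$ in units of $mB^2$. In this section and in Sections 9–13 we may then assume
$$B=m=1,\qquad M=\kappa,\qquad 3G+\sigma\le1.$$
In particular $\|\theta_t^*\|\le G$, the diameter of $\Theta$ is at most $1$, and $\mathbb E\|\nabla\mathcal L(Z_t,\theta)\|^2\le1$ on $\Theta$.

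Let $\Pi$ be the projection onto $\Theta$, and let $\mathrm{clip}(x,a)=\min(1,a/\|x\|)\,x$. A *window* is a dyadic interval $\{jn+1,\dots,(j+1)n\}$, where $n\le T$ is a power of two. Inside a window we number the rounds $1,\dots,n$ and set $\rho_t=\max(1,\min(t,n-t))$.

A sample $X$ and a guess $z\in\mathbb R^p$ define the *pseudo-observation*
$$Y(X,z)=\Pi z-\nabla\mathcal L(X,\Pi z)-\mathrm{clip}\big(\kappa(z-\Pi z),G\big).$$

**Algorithm 1: `Fit`.** The input is a window of length $n$ and a possibly empty orthonormal family $(\phi_j)_{j\in A}$ in $\mathbb R^n$. Put
$$a_t=(\phi_j(t))_{j\in A},\qquad D_t=\tfrac1nI+\sum_{i\le t}a_ia_i^\top,\qquad h_t=a_t^\top D_t^{-1}a_t,\qquad \gamma_t=h_t+1/\rho_t.$$
In round $t$:

1. Compute $z_t=\sum_{i<t}(a_i^\top D_t^{-1}a_t)\,y_i$ and output $\Pi z_t$.
2. Receive $X_t$ and set $y_t=\mathrm{clip}\big(Y(X_t,z_t),\gamma_t^{-1/2}\big)$.

**Algorithm 2: `Mix`.** The input is $N\le\ell^2$ experts, which propose points $x_{t,i}\in\Theta$ before seeing $X_t$. Start from $\pi_{1,i}=1/N$. In round $t$:

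1. Output $\theta_t=\sum_i\pi_{t,i}x_{t,i}$.
2. Set $g_{t,i}=\langle\nabla\mathcal L(X_t,\theta_t),\theta_t-x_{t,i}\rangle$ and
$$\mu_{t,i}=\exp\big(\mathrm{clip}(g_{t,i}/6,1)-\|\theta_t-x_{t,i}\|^2/18\big).$$
3. With $\bar\mu_t=\sum_i\pi_{t,i}\mu_{t,i}$, set $\pi_{t+1,i}=(1-\frac1T)\,\pi_{t,i}\mu_{t,i}/\bar\mu_t+\frac1{TN}$.

**Algorithm 3: `Restart`$(\mathcal B)$.** The input is a deterministic routine $\mathcal B$ that runs on a window and outputs a point of $\Theta$ before each sample. For each power of two $n\le T$, one expert runs $\mathcal B$ afresh on successive windows of length $n$, stopping at time $T$. These experts are combined by `Mix`.

For polynomial trends, $\mathcal B$ will be `Fit`. For unknown recurrences it will be the next routine. This uses the orthonormal basis $\phi_1,\dots,\phi_n$ of Lemma 12.1 and the parameters
$$L=8k+2\ell,\quad s=25kL\ell,\quad K=\lceil c_*\kappa^2s\rceil,\quad \Gamma=\sqrt{(sK+1)\ell}+s\ell,\quad \tau=c_*\kappa^{3/2}\Gamma.$$
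The absolute constant $c_*$ is fixed in Section 13.

**Algorithm 4: `Learn`.** On a window $I$, run one *level* for each power of two $n\le|I|$, and combine the levels by `Mix`. Level $n$ keeps a set $A\subset[n]$, initially empty. On each successive subwindow of length $n$:

1. Run `Fit` afresh with $(\phi_j)_{j\in A}$.
2. At the end of the subwindow, compute $\hat y_j=\sum_t\phi_j(t)y_t$ for $j\notin A$.
3. Test whether the $s$ largest values of $\|\hat y_j\|^2$ sum to more than $\tau^2$. If they do, and $A$ has been enlarged fewer than $s$ times, add to $A$ the $K$ indices with largest $\|\hat y_j\|$.

If fewer than $s$ or $K$ indices remain, use all of them.

## 4 Regret bounds for polynomial trends

We start with this case because it needs little memory and isolates the robustness argument.

**Theorem 4.1.** Run `Restart(Fit)`, using on each window an orthonormal basis of the polynomials of degree less than $k$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
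$$\mathrm{Reg}_T\le c\,B\kappa\sqrt k\,\ell\,\sqrt{T\big(\mathcal S_k^{\rm poly}+\Lambda_T+\ln(2/\delta)\big)}.$$
Memory and time per round are $\mathcal O((pk+k^2)\ell)$, plus $\mathcal O(\ell)$ gradient evaluations and projections.

Proposition 2.6 with $q=1-\zeta$ gives the following.

**Corollary 4.2 (Path length).** With $k=1$, with probability at least $1-\delta$,
$$\mathrm{Reg}_T\le c\,\kappa\ell\Big((BT)^{2/3}\Phi_T^{1/3}+B\sqrt{T(\Lambda_T+\ln(2/\delta))}\Big).$$

**Remark 4.3 (Comparison with (1)).** Let $U$ be the sum in (1). Weighted geometric means of its terms give
$$U\ge T^{2\alpha/9}\,T^{2/3}\Phi_T^{1/3},\qquad U\ge T^{7\alpha/12}\sqrt{T\Lambda_T},\qquad U\ge T^{\alpha/6}\sqrt T.$$
Up to logarithms and problem constants, Corollary 4.2 is thus smaller than (1) by a factor $T^{\alpha/6}$ for all $\Phi_T$ and $\Lambda_T$. At $\alpha=0$, bound (1) is linear in $T$.

**Remark 4.4 (Smooth drift).** If $\theta_t^*=f(t/T)$ with $f^{(r)}$ bounded and $r\le k$, then $\Phi_T((1-\zeta)^r)=\mathcal O(T^{1-r})$. The drift term becomes $\widetilde{\mathcal O}(T^{(r+1)/(2r+1)})$, the classical nonparametric rate [25].

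### 4.1 Proof sketch

On clean data from one regime, `Fit` has logarithmic expected squared error. In the analysis we follow fresh copies of it until the regime ends, a corruption occurs, or their error exceeds a multiple of its expectation. We then start again. The last kind of failure has conditional probability at most $1/8$, so the number of restarts concentrates. `Mix` tracks the resulting sequence of experts.

## 5 Regret bounds for unknown recurrences

**Theorem 5.1 (Main result).** Suppose Assumptions 2.1–2.4 hold and $B\ge(3G+\sigma)/m$. Run `Restart(Learn)` with any $k\ge1$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\sum_{t=1}^T\|\theta_t-\theta_t^*\|^2\le c\,B^2\kappa^8k^6\ell^{10}\big(\mathcal S_k+\Lambda_T+\ln(2/\delta)\big),$$
and hence
$$\mathrm{Reg}_T\le c\,B\kappa^4k^3\ell^5\Big(\underbrace{\sqrt{T\mathcal S_k}}_{\text{drift}}+\underbrace{\sqrt{T\ln(2/\delta)}}_{\text{sampling error}}+\underbrace{\sqrt{T\Lambda_T}}_{\text{corruptions}}\Big).$$
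The algorithm uses $pT\cdot\mathrm{poly}(\kappa,k,\ell)$ real arithmetic operations in total, plus $\mathcal O(\ell^2)$ gradient evaluations and projections per round.

By smoothness, the first inequality also bounds the cumulative excess risk. For fixed $k$ and boundedly many regimes and corruptions, that risk is polylogarithmic in $T$. Combining the theorem with Proposition 2.6 gives the next statement.

**Corollary 5.2 (Best filter in hindsight).** For any $q,H,r$ as in Proposition 2.6, all unknown to the algorithm, with probability at least $1-\delta$,
$$\mathrm{Reg}_T\le c\,\kappa^4k^3\ell^5\Big((BT)^{\frac{2r}{2r+1}}\big(H\Phi_T(q)\big)^{\frac1{2r+1}}+B\sqrt{T(\Lambda_T+\ln(2/\delta))}\Big).$$

**Corollary 5.3 (No distributional knowledge).** Fix $\varepsilon>0$ and run either algorithm with the input $4GT^\varepsilon/m$ in place of $B$. The regret bounds above, evaluated at $B=(3G+\sigma)/m$, remain valid after multiplying by $2T^\varepsilon$ and adding $(G/m)(\sigma/G)^{1/\varepsilon}$.

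Taking $\varepsilon<\alpha/6$ therefore improves (1) polynomially in $T$ without knowledge of $\sigma$.

### 5.1 Proof sketch and technical ideas

The discrete Fourier transform of a sequence of order $k$ is a rational function with at most $k$ poles. Away from the poles it is almost a polynomial on each dyadic frequency interval. The sequence is therefore nearly supported on a set $J$ of at most $s$ coordinates of a multiwavelet basis in the frequency domain. The poles depend only on the recurrence, so *the same $J$ serves all windows of a given length*.

If the current set $A$ approximates $\theta^*$ poorly, the pseudo-observations correlate with the missing part. Changing curvature can also create large spurious coefficients, but Parseval's identity allows only $\mathcal O(\kappa^2s)$ of comparable size. Adding the top $K$ indices thus captures a new element of $J$.

Each level can therefore have at most $s$ bad windows. A bad window may be long, so we replace it by its two halves and recurse. This covers a regime by $\mathcal O(s\ell)$ good windows.

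## 6 Insights and remarks

**A different algorithm is necessary.** Retuning clipped SGD cannot give (2).

**Proposition 6.1.** There is a clean mean-estimation problem with $\mathcal S_1=1$ and $G=\sigma=2$ on which projected clipped SGD, with any nonnegative step sizes and clipping levels, has regret at least $(T-1)/2$ with probability at least $1/2$.

**Unknown variance has a price.** Take $\Lambda=\lceil\sqrt T\rceil$ and $\sigma=(\ln T)^{a+1}$ in Proposition 2.7(b). For large $T$, either alternative contradicts a bound of order $(1+\sigma)^a(\ln T)^a\sqrt{T(1+\Lambda_T)}$ at confidence $2/3$ for an estimator that does not know $\sigma$. So if the dependence on $\sigma$ is to stay polynomial, the factor $T^\varepsilon$ in Corollary 5.3 cannot be made polylogarithmic.

**The order need not be known.** Give the outer `Mix` the experts for $k=1,2,4,\dots,k_{\max}\le T$. Extra experts do not affect the proof of Lemma 11.2. The error bounds of Theorem 5.1 then hold for the best $k\le k_{\max}$, and the running time is governed by $k_{\max}$.

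**Limitations.** Our optimality claims concern $T$, the number of regimes, $\Lambda_T$ and $\delta$. The powers of $\kappa$, $k$ and $\ell$ are not optimized, and the bounds do not vanish as $\sigma\to0$. Unlike clipped SGD and the algorithm of Theorem 4.1, `Learn` uses memory nearly linear in $T$, and its time per round is amortized.

## 7 Related work

**Drift measures.** Sharp rates under variation budgets appear in [2, 3], and Aggarwal [8] treats path length for convex losses with heavy-tailed noise. Polynomial trends are studied for squared loss with light-tailed noise in [4, 6]. Baby and Wang [5] treat piecewise linear trends for smooth exp-concave losses, with bounded gradients and dimension factors. Their combination of restarts and polynomial features is the closest predecessor of Theorem 4.1. They name periodicity as a direction for future work.

**Seasonal drift.** Zhang, Cutkosky and Paschalidis [7] handle comparators that are sparse in a given dictionary, for Lipschitz convex losses without corruption. For a sinusoid in the dictionary, their bound on cumulative loss is $\widetilde{\mathcal O}(\sqrt T)$. Through strong convexity this corresponds to $\mathrm{Reg}_T=\widetilde{\mathcal O}(T^{3/4})$, and their work per round grows with the size of the dictionary. The work [13] predicts minimizers from noisy gradients when a parametric cost follows unknown linear stochastic dynamics.

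**Unknown recurrences.** Denoising such signals goes back to Nemirovski and Juditsky; see [10, 11]. Those results, which include causal versions, use convex programs and direct observations in Gaussian noise. Their dependence on $k$ is better than ours. Fourier interpolation without a frequency gap [12] and prediction of linear systems [14] also observe the signal directly.

**Borrowed tools.** `Fit` applies the Vovk–Azoury–Warmuth forecaster [15] to pseudo-observations, with a constraint correction in the spirit of [20]. `Mix` combines fixed share [16], a quadratic penalty as in MetaGrad [18], and Catoni's truncation [19]. Geometric restart schedules come from [17]. The basis uses Alpert's multiwavelets [21], and smoothness of a transform away from its poles also underlies [22]. The additive trade between corruptions and $\ln(1/\delta)$ appears for stationary clipped SGD in [9].

## 8 Conclusions and open problems

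Drift that follows an unknown recurrence of fixed order costs only logarithmic factors more than a stationary stream, even with heavy tails and corruptions. Three questions remain.

- Can Theorem 5.1 be achieved with memory polylogarithmic in $T$?
- What is the best dependence on $k$ and $\kappa$ in nearly linear time?
- Can the corruption term depend on the largest eigenvalue of the noise covariance instead of its trace?

## 9 Useful inequalities

Let $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. A quantity indexed by $t$ is *predictable* if it is $\mathcal F_{t-1}$-measurable. For sequences on an interval, write $\langle x,y\rangle=\sum_t\langle x_t,y_t\rangle$ and $\|x\|^2=\langle x,x\rangle$.

**Lemma 9.1 (Bernstein inequality; from [23, Theorem 3.4]).** Let $\xi_t$ be martingale differences in a Euclidean space. Suppose $\|\xi_t\|\le b$ and $\sum_t\mathbb E_{t-1}\|\xi_t\|^2\le v$ almost surely. With probability at least $1-2e^{-x}$, every partial sum has norm at most $c(\sqrt{vx}+bx)$.

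Put $F_t(w)=\nabla\mathcal R_t(w)-(w-\theta_t^*)$. This is the gradient of a convex $\kappa$-smooth function, and it vanishes at $\theta_t^*$. Cocoercivity gives
$$\langle F_t(w),w-\theta_t^*\rangle\ge\|F_t(w)\|^2/\kappa.\tag{3}$$
Expanding $\|\nabla\mathcal R_t(w)\|^2$ then shows that $\|F_t(w)\|\le G$ on $\Theta$.

**Lemma 9.2.** For $z\in\mathbb R^p$, let $e=\mathbb E\,Y(Z_t,z)-\theta_t^*$. Then
$$\mathbb E\|Y(Z_t,z)\|^2\le1,\qquad -\langle e,z-\theta_t^*\rangle\ge\|e\|^2/(4\kappa).$$

*Proof.* Write $w=\Pi z$, $F=F_t(w)$ and $g=\mathrm{clip}(\kappa(z-w),G)$. Then $e=-F-g$, so the second moment is at most $(3G)^2+\sigma^2\le1$.

The projection property gives $\langle g,w-\theta_t^*\rangle\ge0$. Together with (3), this yields
$$-\langle e,z-\theta_t^*\rangle\ge\|F\|^2/\kappa+(\|g\|-\|F\|)\,\|z-w\|.$$
Either $\|z-w\|=\|g\|/\kappa$, or else $\|z-w\|>\|g\|/\kappa$ and $\|g\|=G\ge\|F\|$. In both cases the right side is at least
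$$\frac{\|F\|^2-\|F\|\|g\|+\|g\|^2}{\kappa}\ge\frac{(\|F\|+\|g\|)^2}{4\kappa}.\qquad\square$$

## 10 Analysis of `Fit` on clean data

Run `Fit` on the samples $Z_t$ of one window. We condition on the past, so the family $(\phi_j)_{j\in A}$ is fixed. Let $v_t=Va_t$ be the coordinatewise orthogonal projection of $\theta^*$ onto the span of the family. Put
$$b=\theta^*-v,\qquad \Delta=\|b\|.$$
Decompose
$$y_t=\theta_t^*+e_t+\beta_t+\xi_t,$$
where $e_t$ is the vector of Lemma 9.2 at $z_t$, $\beta_t=\mathbb E_{t-1}[y_t-Y(Z_t,z_t)]$ is the clipping bias, and $\xi_t=y_t-\mathbb E_{t-1}y_t$. Since $\|\mathrm{clip}(Y,a)-Y\|\le\|Y\|^2/a$,
$$\|\beta_t\|^2\le\gamma_t,\qquad \|\xi_t\|\le2\gamma_t^{-1/2},\qquad \mathbb E_{t-1}\|\xi_t\|^2\le\mathbb E_{t-1}\|y_t\|^2\le1.\tag{4}$$
Also $1-h_t=\det D_{t-1}/\det D_t$. Hence $0\le h_t<1$ and $\sum_th_t\le|A|\ln(n+1)$, which gives
$$\Omega:=\sum_t\gamma_t\le c(|A|+1)\ell.\tag{5}$$

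**Lemma 10.1.** (a) $\mathbb E\|z-\theta^*\|^2\le c\big(\kappa\Delta^2+(|A|+1)\ell\big)$.

(b) For any $\Gamma\ge\sqrt{(|A|+1)\ell}+\ell$, with probability at least $1-T^{-3}$,
$$\|z-\theta^*\|+\frac{\|e\|}{\sqrt\kappa}\le c(\sqrt\kappa\Delta+\Gamma),\qquad \langle b+e,b\rangle\ge\frac{\Delta^2}2-c\,\Gamma(\sqrt\kappa\Delta+\Gamma).$$

*Proof.* **A pathwise inequality.** Define
$$W_t=\Big(\sum_{i\le t}y_ia_i^\top\Big)D_t^{-1},\qquad z_t'=W_{t-1}a_t,\qquad \Psi_t=\mathrm{tr}\big[(W_t-V)D_t(W_t-V)^\top\big].$$
Then $\Psi_0=\|v\|^2/n\le1$ and $z_t=(1-h_t)z_t'$. From $W_t=W_{t-1}+(y_t-z_t')a_t^\top D_t^{-1}$ we get
$$\Psi_t-\Psi_{t-1}=\|y_t-v_t\|^2-(1-h_t)\|y_t-z_t'\|^2.$$
By convexity, $\|y_t-z_t\|^2\le(1-h_t)\|y_t-z_t'\|^2+h_t\|y_t\|^2$. Therefore
$$\|y_t-z_t\|^2-\|y_t-v_t\|^2\le\Psi_{t-1}-\Psi_t+h_t\|y_t\|^2.$$
With $x_t=z_t-v_t$, the left side equals
$$\|z_t-\theta_t^*\|^2-\|b_t\|^2-2\langle e_t,z_t-\theta_t^*\rangle-2\langle e_t,b_t\rangle-2\langle\beta_t+\xi_t,x_t\rangle.$$
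Set
$$E_t=\sum_{i\le t}\|z_i-\theta_i^*\|^2,\qquad N_t=1+\sum_{i\le t}\big(h_i\|y_i\|^2+2\langle\beta_i+\xi_i,x_i\rangle\big).$$
Summing over rounds and applying Lemma 9.2 gives
$$E_t+\Psi_t+\frac1{2\kappa}\sum_{i\le t}\|e_i\|^2\le N_t+\sum_{i\le t}\big(\|b_i\|^2+2\langle e_i,b_i\rangle\big).\tag{6}$$
Since $2\langle e_i,b_i\rangle\le\|e_i\|^2/(4\kappa)+4\kappa\|b_i\|^2$, it follows that
$$E_t+\Psi_t+\frac1{4\kappa}\sum_{i\le t}\|e_i\|^2\le N_t+5\kappa\Delta^2.\tag{7}$$

**Part (a).** All the variables are bounded, so $\mathbb E\langle\xi,x\rangle=0$. Moreover $2\langle\beta,x\rangle\le4\Omega+\|x\|^2/4\le4\Omega+(E_n+\Delta^2)/2$. Take expectations in (7) and use (4) and (5).

**Part (b).** Let $R=c_0(\sqrt\kappa\Delta+\Gamma)$, with $c_0\ge1$ to be chosen. Then $\|v_t\|\le1+\Delta\le R$. Because $a_t^\top D_{t-1}^{-1}a_t=h_t/(1-h_t)$, we have $\|z_t'-v_t\|^2\le\Psi_{t-1}h_t/(1-h_t)$. Since $x_t=(1-h_t)(z_t'-v_t)-h_tv_t$,
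$$\Psi_{t-1}\le R^2\quad\Longrightarrow\quad\|x_t\|\le2R\sqrt{h_t}.\tag{8}$$

Let $\chi_t$ be the indicator that $\Psi_{t-1}\le R^2$ and $\sum_{i\le t}\|x_i\|^2\le9R^2$. It is predictable. By (4) and (8), the martingale differences $\chi_t\langle\xi_t,x_t\rangle$ are bounded by $4R$, and their conditional variances sum to at most $9R^2$. The variables $h_t\|y_t\|^2$ lie in $[0,1]$ and have conditional means at most $h_t$. Two applications of Lemma 9.1 show that, with probability at least $1-T^{-3}$,
$$\max_t\sum_{i\le t}\chi_i\langle\xi_i,x_i\rangle\le cR\ell,\qquad \sum_th_t\|y_t\|^2\le c(\Omega+\ell).$$

On this event we show by induction that the left side of (7) is at most $R^2$. This holds at $t=0$. Suppose it holds at all times before $t$. Then $\sum_{i<t}\|x_i\|^2\le(R+\Delta)^2\le4R^2$, and $\|x_t\|\le2R$ by (8). Hence $\chi_1=\dots=\chi_t=1$, and
$$N_t\le1+c(\Omega+\ell)+6R\sqrt\Omega+cR\ell\le c_1\Gamma R,$$
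where $c_1$ does not depend on $c_0$. The right side of (7) is then at most $(c_1/c_0+5/c_0^2)R^2$. This is at most $R^2$ for large $c_0$, which completes the induction and proves the first claim.

For the second claim, (6) gives $0\le N_n+\Delta^2+2\langle e,b\rangle$. Thus $\langle b+e,b\rangle\ge(\Delta^2-c_1\Gamma R)/2$. $\square$

## 11 The restart reduction and proof of Theorem 4.1

**Lemma 11.1.** Run `Mix` for at most $T$ rounds. Let $(i_t)$ be a predictable sequence of experts, and let $Q$ be its random number of constant stretches. With probability at least $1-\delta$,
$$\sum_t\|\theta_t-\theta_t^*\|^2\le2\kappa\sum_t\|x_{t,i_t}-\theta_t^*\|^2+c\big(Q\ell+\Lambda_T+\ln(2/\delta)\big).$$

*Proof.* All weights lie in $[1/(TN),1]$. Telescoping the update on each stretch gives
$$\sum_t\ln(\mu_{t,i_t}/\bar\mu_t)\le Q\ln(TN)+2.$$
Let a superscript $\circ$ mean that $X_t$ is replaced by $Z_t$, with the weights and points of round $t$ unchanged. This changes each of $\ln\mu_{t,i}$ and $\ln\bar\mu_t$ by at most $2\cdot\mathbf 1(C_t\ne0)$. Hence
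$$\sum_t\ln\mu_{t,i_t}^\circ\le\sum_t\ln\bar\mu_t^\circ+cQ\ell+4\Lambda_T.\tag{9}$$

Fix $t$, and write $r_i=\|\theta_t-x_{t,i}\|\le1$ and $\bar g_i=\mathbb E_{t-1}g_{t,i}^\circ$. Then $\mathbb E_{t-1}(g_{t,i}^\circ)^2\le r_i^2$, $|\bar g_i|\le1$, and $\sum_i\pi_{t,i}\bar g_i=0$. The inequality $e^{\mathrm{clip}(x,1)}\le1+x+x^2$ holds for every real $x$. It gives
$$\mathbb E_{t-1}\mu_{t,i}^\circ\le\Big(1+\frac{\bar g_i}6+\frac{r_i^2}{36}\Big)e^{-r_i^2/18}\le1+\frac{\bar g_i}6,\qquad \mathbb E_{t-1}\frac1{\mu_{t,i}^\circ}\le\exp\Big(-\frac{\bar g_i}6+\frac{r_i^2}{12}\Big).$$
The first bound implies $\mathbb E_{t-1}\bar\mu_t^\circ\le1$.

By (3) and Young's inequality, $\langle F_t(\theta_t),\theta_t-x_{t,i}\rangle\ge-\frac\kappa4\|x_{t,i}-\theta_t^*\|^2$. Expanding $\langle\theta_t-\theta_t^*,\theta_t-x_{t,i}\rangle$ in squared norms then gives
$$\bar g_i\ge\tfrac12\|\theta_t-\theta_t^*\|^2+\tfrac12r_i^2-\kappa\|x_{t,i}-\theta_t^*\|^2.$$
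Put $U_t=\frac1{12}\|\theta_t-\theta_t^*\|^2-\frac\kappa6\|x_{t,i_t}-\theta_t^*\|^2$. Since $i_t$ is predictable, $\mathbb E_{t-1}[e^{U_t}/\mu_{t,i_t}^\circ]\le1$.

Both $\prod_t\bar\mu_t^\circ$ and $\prod_te^{U_t}/\mu_{t,i_t}^\circ$ thus have mean at most $1$. With probability at least $1-\delta$, both are at most $2/\delta$. Inserting these bounds in (9) proves the lemma. $\square$

For $P\ge1$, call an interval *$P$-easy* if, on every window inside it, $\mathcal B$ run on the clean samples has expected total squared error at most $P$.

**Lemma 11.2.** Suppose $[T]$ has a deterministic partition into $S'$ intervals that are $P$-easy. With probability at least $1-\delta$, `Restart`$(\mathcal B)$ satisfies
$$\sum_t\|\theta_t-\theta_t^*\|^2\le c\,\ell(\kappa P+\ell)\big(S'+\Lambda_T+\ln(2/\delta)\big).$$

*Proof.* We build a predictable sequence of experts from successive *attempts*. An attempt that starts at time $t+1$ splits the rest of the current easy interval into at most $2\ell$ windows. On each window it follows the expert of that length. The attempt ends after the first round in which one of the following happens:

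- the easy interval ends;
- a corruption occurs;
- the squared error accumulated during the attempt exceeds $16\ell P$, in which case we say that the attempt *fails*.

The ending times are stopping times.

Up to and including its last round, an attempt makes the same predictions as the clean runs of $\mathcal B$ on its windows. This is because a corrupted sample affects only later predictions. Those clean runs depend only on $Z_{t+1},Z_{t+2},\dots$, and their expected total squared error is at most $2\ell P$. By Markov's inequality, the attempt fails with probability at most $1/8$, conditionally on the past at its start.

Let $N_{\rm a}\le T$ be the number of attempts and $N_{\rm f}$ the number of failures. Since $1+(e-1)/8\le e^{1/4}$, successive conditioning gives $\mathbb E\exp(N_{\rm f}-N_{\rm a}/4)\le1$. We also have $N_{\rm a}\le S'+\Lambda_T+N_{\rm f}$. So with probability at least $1-\delta/2$,
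$$N_{\rm a}\le\tfrac43\big(S'+\Lambda_T+\ln(2/\delta)\big).$$
The sequence of experts has at most $2\ell N_{\rm a}$ stretches and total squared error at most $(16\ell P+1)N_{\rm a}$. Apply Lemma 11.1 with $\delta/2$. $\square$

Call an interval *regular* if $\|\theta^*-u\|\le1$ on it for some sequence $u$ of order $k$. Singletons and subintervals of regular intervals are regular.

**Lemma 11.3.** The set $[T]$ splits into at most $3\mathcal S_k$ regular intervals. The same holds with polynomials of degree less than $k$ and $\mathcal S_k^{\rm poly}$.

*Proof.* Take a sequence $u$ with $S$ pieces, and scan each piece from the left. When the accumulated squared distance to $\theta^*$ first exceeds $1$, make the current round a singleton and reset the sum. This produces at most $S+2\|\theta^*-u\|^2$ regular intervals. Now choose $u$ close to the infimum, and recall that $\mathcal S_k\ge1$. $\square$

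**Proof of Theorem 4.1.** Every window inside an interval from the polynomial version of Lemma 11.3 has $\Delta\le1$ and $|A|\le k$. Projection does not increase the error, so by Lemma 10.1(a) these intervals are $c(\kappa+k\ell)$-easy. Apply Lemma 11.2 and the inequality $\mathrm{Reg}_T^2\le T\sum_t\|\theta_t-\theta_t^*\|^2$.

The features can be evaluated by the three-term recurrence of the discrete Chebyshev polynomials. Each copy of `Fit` stores only $D_t^{-1}$ and $\sum_{i<t}y_ia_i^\top$, and both receive rank-one updates. This gives the stated costs. $\square$

## 12 One sparsifying basis for all recurrences

For an orthonormal basis $(\phi_j)$ of $\mathbb R^n$ and a sequence $x$ in $\mathbb R^p$, write $\hat x_j=\sum_t\phi_j(t)x_t$ and $\|x\|_J^2=\sum_{j\in J}\|\hat x_j\|^2$. Recall that $L=8k+2\ell$ and $s=25kL\ell$. Note that $L^2\le s\le250k^2\ell^2$.

**Lemma 12.1.** For each power of two $n\le T$, there is an orthonormal basis of $\mathbb R^n$, depending only on $n$ and $L$, with the following properties.

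(a) For every $q(\zeta)=1+q_1\zeta+\dots+q_k\zeta^k$, there is a set $J$ with $|J|\le s$ such that every solution $u$ of its recurrence on $[n]$ satisfies $\|u\|_{J^c}^2\le\|u\|^2/T$.

(b) $\phi_j(t)^2\le cL^2/\rho_t$ for all $j$ and $t$.

(c) After $\mathcal O(nL^2)$ preprocessing, all coefficients of a scalar sequence can be computed in $\mathcal O(nL\ell)$ operations, and any one $\phi_j$ in $\mathcal O(n\ell)$ operations.

*Proof.* **Construction.** For a dyadic interval $Q\subset\{0,\dots,n-1\}$, let $\mathcal V_Q$ consist of the vectors that vanish off $Q$ and agree on $Q$ with a real polynomial of degree less than $L$. If $Q$ has halves $Q'$ and $Q''$, let $\mathcal W_Q$ be the orthogonal complement of $\mathcal V_Q$ in $\mathcal V_{Q'}\oplus\mathcal V_{Q''}$. Then $\dim\mathcal W_Q\le L$, and $\mathcal W_Q=0$ when $|Q|\le L$. With $Q_0$ the whole index set, we have the orthogonal decomposition
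$$\mathbb R^n=\mathcal V_{Q_0}\oplus\bigoplus_Q\mathcal W_Q.$$
Choose an orthonormal basis $(f_j)$ adapted to it, using translates of the same vectors for intervals of equal length. The Hartley transform
$$(\mathcal Hu)(\nu)=n^{-1/2}\sum_{t=1}^nu_t\big(\cos\omega_\nu t+\sin\omega_\nu t\big),\qquad \omega_\nu=2\pi\nu/n,$$
is an orthogonal map. Set $\phi_j=\mathcal H^\top f_j$.

**Part (a).** It suffices to treat scalar $u$ and sum over coordinates. For a dyadic interval $Q$, put $\lambda=2\pi|Q|/n$, and let $\omega_Q$ be the midpoint of its angles $\omega_\nu$. *Mark* $Q$ if $\lambda>1$, or if $q$ has a root within distance $4\lambda$ of $e^{i\omega_Q}$.

At a fixed length, the midpoints are spaced by $\lambda$. Those marked by a given root lie within chord distance $8\lambda$, hence angle $4\pi\lambda$, of any one of them, so there are at most $25$ of them. If $\lambda>1$, there are fewer than $7$ intervals altogether. Thus at most $25k$ intervals of each length are marked. Let $J$ index the basis vectors in $\mathcal V_{Q_0}$ and in the spaces $\mathcal W_Q$ with $Q$ marked. Then $|J|\le L+25kL(\ell-1)\le s$.

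Now fix an unmarked $Q$ with $|Q|>L$, and let $U(\zeta)=\sum_{t=1}^nu_t\zeta^t$. By the recurrence, $qU$ contains only the powers $1,\dots,k$ and $n+1,\dots,n+k$. On the $n$th roots of unity it therefore agrees with a polynomial $\tilde q$ of degree at most $k$.

Consider the complex disc $|\omega-\omega_Q|\le\lambda$. On it, $|e^{i\omega}-e^{i\omega_Q}|\le e^\lambda-1\le2\lambda$. Factoring $q$ gives
$$2^{-k}\le|q(e^{i\omega})|\,/\,|q(e^{i\omega_Q})|\le(3/2)^k.\tag{10}$$
So $g(\omega)=\tilde q(e^{i\omega})/q(e^{i\omega})$ is analytic on the disc. For $\nu\in Q$ we have $g(\omega_\nu)=U(e^{i\omega_\nu})$, which has modulus at most $\sqrt n\|u\|$.

To bound $g$ on the whole disc, choose $k+1$ equally spaced indices in $Q$, with gap $\lfloor(|Q|-1)/k\rfloor\ge|Q|/(2k)$. The corresponding roots of unity satisfy $|\zeta_a-\zeta_b|\ge|a-b|\lambda/(\pi k)$. For $\omega$ in the disc, they also satisfy $|e^{i\omega}-\zeta_b|\le4\lambda$. The moduli of their Lagrange basis polynomials at $e^{i\omega}$ therefore sum to at most
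$$\sum_{a=0}^k\frac{(4\pi k)^k}{a!\,(k-a)!}=\frac{(8\pi k)^k}{k!}\le(8\pi e)^k.$$
Interpolating $\tilde q$ at these nodes and using (10), we obtain on the disc
$$|g|\le(24\pi e)^k\sqrt n\|u\|\le2^{8k}\sqrt n\|u\|.$$

For $\nu\in Q$ we have $|\omega_\nu-\omega_Q|\le\lambda/2$. By Cauchy's estimates, the Taylor polynomial of $g$ at $\omega_Q$ of degree $L-1$ has error at most $2^{8k+1-L}\sqrt n\|u\|$ at these points. Moreover $(\mathcal Hu)(\nu)=n^{-1/2}\big(\operatorname{Re}g(\omega_\nu)+\operatorname{Im}g(\omega_\nu)\big)$. Each $f_j\in\mathcal W_Q$ is a unit vector supported on $Q$ and orthogonal to $\mathcal V_Q$, so
$$\hat u_j^2=\langle\mathcal Hu,f_j\rangle^2\le2n\,4^{8k+1-L}\|u\|^2.$$
There are at most $n$ indices outside $J$, and $4^{L-8k-1}=4^{2\ell-1}\ge2T^3$. Summing proves (a).

**Part (b).** Each $f_j$ is a sum of at most two vectors of norm at most $1$, each lying in some $\mathcal V_Q$. Let $f$ be such a vector and put $N=|Q|$. We claim that $\max_Q|f|\le cL/\sqrt N$.

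This is immediate if $N\le16L^2$. Otherwise let $f_{\max}$ be the maximum modulus of the polynomial on the convex hull of $Q$. Markov's polynomial inequality bounds its derivative there by $2L^2f_{\max}/(N-1)$. Hence $|f|\ge f_{\max}/2$ at $(N-1)/(8L^2)$ or more integers of $Q$. The claim follows from $\|f\|\le1$.

The polynomial has at most $L$ monotone pieces, so the sequence $f$ has total variation at most $cL^2/\sqrt N$. Cauchy–Schwarz and summation by parts give, respectively, the two bounds in
$$\Big|\sum_{\nu\in Q}f(\nu)e^{i\omega_\nu t}\Big|\le\min\Big(\sqrt N,\ \frac{cL^2n}{\sqrt N\,\rho_t}\Big)\le cL\sqrt{n/\rho_t}.$$
For $t=n$, the second bound in the minimum follows from the first. Dividing by $\sqrt n$ proves (b).

**Part (c).** The preprocessing is one Gram–Schmidt computation for each dyadic length. Applying $\mathcal H$ or $\mathcal H^\top$ takes one FFT. The inner products with the $f_j$ cost $\mathcal O(nL)$ for each dyadic length. $\square$

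## 13 Proof of Theorem 5.1

**Lemma 13.1.** On a regular window $I$ with clean samples, `Learn` has expected total squared error at most $c\kappa^7s^3\ell^3$.

*Proof.* Let $u$ have order $k$ on $I$, with $\|\theta^*-u\|\le1$. Fix a level $n$, and let $J$ be the set given by Lemma 12.1(a) for the recurrence of $u$. On each subwindow of length $n$ we have $\|u\|\le\sqrt n+1\le2\sqrt T$. Hence, with this one set $J$, every such subwindow satisfies
$$\|\theta^*\|_{J^c}\le3.\tag{11}$$

**Step 1: a good event.** Consider one subwindow, with its current set $A$ and the notation of Section 10. Since $|A|\le sK$, the algorithm's $\Gamma$ is admissible in Lemma 10.1(b). Put $\tilde b=b+e+\beta$. Then $y=v+\tilde b+\xi$, and $\hat v_j=0$ for $j\notin A$.

By (4) and Lemma 12.1(b), the martingale $\sum_t\phi_j(t)\xi_t$ has increments of norm at most $cL$, and its conditional variances sum to at most $1$. Lemma 9.1 and a union bound give $\max_j\|\hat\xi_j\|\le cL\ell\le c\Gamma/\sqrt s$ with probability at least $1-T^{-3}$. Also $\|\beta\|\le c\Gamma$, by (4) and (5).

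Combining these facts with Lemma 10.1(b), we have with probability at least $1-2T^{-3}$
$$\|\tilde b\|\le c_2(\kappa\Delta+\sqrt\kappa\,\Gamma),\qquad \langle\tilde b,b\rangle\ge\frac{\Delta^2}2-c_2\Gamma(\sqrt\kappa\Delta+\Gamma),\qquad \max_j\|\hat\xi_j\|\le\frac{c_2\Gamma}{\sqrt s},\tag{12}$$
and
$$\|z-\theta^*\|\le c_2(\sqrt\kappa\Delta+\Gamma).\tag{13}$$
Here $c_2\ge1$ is absolute and does not depend on $c_*$. Set
$$c_*=1024c_2^2,\qquad \Delta_0=32c_2\sqrt\kappa\,\Gamma.$$
Then $\kappa\le\Gamma\le c\kappa s\ell$. There are at most $2T$ subwindows over all levels. So (12) and (13) hold on all of them with probability at least $1-4T^{-2}$. Steps 2 and 3 take place on this event.

**Step 2: a large residual reveals a new element of $J$.** Suppose $\Delta\ge\Delta_0$. Then (12) gives
$$\|\tilde b\|\le2c_2\kappa\Delta,\qquad \max_j\|\hat\xi_j\|\le\Delta/(32\sqrt s).$$
We have $\hat b_j=\hat\theta_j^*\,\mathbf 1(j\notin A)$, so (11) implies $\langle\tilde b,b\rangle\le\Delta\|\tilde b\|_{J\setminus A}+3\|\tilde b\|$. Comparing with (12) and using $\kappa\le\Gamma\le\Delta$, we get
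$$\|\tilde b\|_{J\setminus A}\ge\Delta/2-8c_2\sqrt\kappa\,\Gamma\ge\Delta/4.$$
Since $|J|\le s$, it follows that
$$\|y\|_{J\setminus A}\ge\Delta/8.\tag{14}$$
Thus some $j^*\in J\setminus A$ has $\|\hat y_{j^*}\|\ge\Delta/(8\sqrt s)$.

For any $j\notin A$ with $\|\hat y_j\|\ge\|\hat y_{j^*}\|$, the $j$th coefficient of $\tilde b$ has norm at least $\Delta/(16\sqrt s)$. By Parseval's identity, the number of such indices is at most $256s\,(2c_2\kappa)^2\le K$. Therefore $j^*$ is among the top $K$ indices, however ties are broken.

**Step 3: each level has at most $s$ bad subwindows.** If $\Delta<\Delta_0$, every set $J'$ of at most $s$ indices outside $A$ satisfies
$$\|y\|_{J'}\le\|\tilde b\|+c_2\Gamma\le3c_2\kappa\Delta_0\le\tau.$$
In this case $A$ is not enlarged. By Step 2, every enlargement therefore adds a new element of $J$.

Call a subwindow *bad* if $\Delta>8\tau$. Such a subwindow has $\Delta\ge\Delta_0$, so (14) shows that the threshold $\tau^2$ is exceeded. It also shows that $J\setminus A$ is nonempty, so fewer than $s$ enlargements have occurred. Every bad subwindow thus causes an enlargement, and each level has at most $s$ bad subwindows.

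**Step 4: combining the levels.** Subwindows of length one are never bad, because they have $\Delta\le1$. At time $t$, follow the largest level whose current subwindow is not bad. Badness depends only on the deterministic sequence $\theta^*$ and on $A$ at the start of the subwindow. This choice of level is therefore predictable.

The subwindows that we follow partition $I$. Each is either $I$ itself or a half of a bad subwindow. On the good event there are at most $1+2s\ell$ of them, and by (13) each has squared error at most $c\kappa\tau^2$. Apply Lemma 11.1 with no corruptions and $\delta=1/T$. Outside an event of probability at most $4T^{-2}+T^{-1}$, the squared error of `Learn` is at most
$$c\,s\ell\,(\kappa^2\tau^2+\ell)\le c\kappa^7s^3\ell^3.$$
The squared error never exceeds $T$, so the exceptional event adds at most $3$ to its expectation. $\square$

**Proof of Theorem 5.1.** By Lemmas 11.3 and 13.1, the set $[T]$ splits into at most $3\mathcal S_k$ intervals that are $P$-easy with $P=c\kappa^7s^3\ell^3$. Lemma 11.2 bounds the total squared error by
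$$c\kappa^8s^3\ell^4\big(\mathcal S_k+\Lambda_T+\ln(2/\delta)\big).$$
Use $s\le250k^2\ell^2$ and restore the scale $B$. Cauchy–Schwarz then gives the regret bound.

For the cost, at most $\ell^2$ copies of `Fit` and $\ell+1$ copies of `Mix` are active at any time. The cap on enlargements ensures $|A|\le sK$ on every input, corrupted or not. Each copy of `Fit` costs $\mathcal O(psK+s^2K^2)$ per round. By Lemma 12.1(c), generating the features and computing and sorting the coefficients costs $pn\cdot\mathrm{poly}(\kappa,k,\ell)$ for each subwindow of length $n$. Summing these costs completes the proof. $\square$

## 14 Remaining proofs

**Proof of Proposition 2.6.** If $\Phi_T(q)=0$, then $\mathcal S_k=1$. Otherwise fix an integer $N\ge1$. Cut $[T]$ whenever $\lfloor N(t-1)/T\rfloor$ or $\lfloor N\Phi_t(q)/\Phi_T(q)\rfloor$ changes. This gives at most $2N$ pieces. Each piece $[a,b]$ satisfies $b-a\le T/N$ and $\Phi_b(q)-\Phi_a(q)\le\Phi_T(q)/N$.

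On such a piece, let $u$ agree with $\theta^*$ in the first $k'$ rounds and follow the recurrence afterwards. Then
$$\theta_t^*-u_t=\sum_{i=a+k'}^t\psi_{t-i}\big(\theta_i^*+q_1\theta_{i-1}^*+\dots+q_{k'}\theta_{i-k'}^*\big),$$
which has norm at most $H(T/N)^{r-1}\Phi_T(q)/N$. Define $x$ by $x^{2r+1}=T^{2r-1}H^2\Phi_T(q)^2/B^2$. We have shown that $\mathcal S_k\le2N+x^{2r+1}N^{-2r}$. Taking $N=\lceil x\rceil$ gives $\mathcal S_k\le2+3x$, which implies the claim.

For $q=(1-\zeta)^r$, we have $\psi_i=\binom{i+r-1}{r-1}\le(i+1)^{r-1}$, and the pieces of $u$ are polynomials of degree less than $r$. $\square$

The last row of Table 1 follows by applying this construction with $q=1-\zeta$ to the added path. Adding a constant to a sequence raises its order by at most one.

**Proof of Corollary 5.3.** If $\sigma\le GT^\varepsilon$, the input scale lies between $(3G+\sigma)/m$ and $2T^\varepsilon(3G+\sigma)/m$. The theorems apply, and $\mathcal S_k$ and $\mathcal S_k^{\rm poly}$ do not increase with the scale. Otherwise $T<(\sigma/G)^{1/\varepsilon}$, and the trivial bound $\mathrm{Reg}_T\le TG/m$ suffices. $\square$

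**Proof of Proposition 2.7.** (a) Put $n=\lfloor T/S\rfloor$. On $S$ blocks of length $n$, take independent uniform means $\pm1/(2\sqrt n)$ and standard Gaussian noise. Keep the last mean until time $T$. By Pinsker's inequality, the two laws of a block have total variation distance at most $1/2$. In each of the first $nS$ rounds, the error is therefore at least $1/(2\sqrt n)$ with probability at least $1/4$. With probability at least $1/8$ this happens in at least $nS/8$ rounds, and then $\mathrm{Reg}_T\ge S\sqrt n/16\ge c\sqrt{TS}$. Averaging over the signs yields a fixed stream.

(b) Put $\epsilon=\Lambda/(4T)$. Let $Z_t=\sigma/\sqrt\epsilon$ with probability $\epsilon$, and $Z_t=0$ otherwise. The mean is $\mu=\sigma\sqrt\epsilon\le1$, and the variance is at most $\sigma^2$. With probability at least $3/4$, at most $\Lambda$ samples are nonzero. If the first alternative fails, some realization with at most $\Lambda$ nonzero samples has $\sum_t|\theta_t-\mu|<T\mu/2$. An adversary can produce this realization from the zero stream. The regret there is $\sum_t|\theta_t|\ge T\mu/2=\sigma\sqrt{T\Lambda}/4$.

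(c) Use the same law with $\sigma=1$ and $\epsilon=\ln(1/\delta)/(2T)\le1/2$. The all-zero sample has probability $(1-\epsilon)^T>\delta$. On that sample, the regret is at least $T\sqrt\epsilon/2$ either for this law or for the zero stream. $\square$

**Proof of Proposition 6.1.** Take squared loss, $\Theta=[-1,1]$, $\theta_t^*=(-1)^t$, and noise $\pm2$ with equal probabilities. The target obeys $\theta_t^*+\theta_{t-1}^*=0$, so $\mathcal S_1=1$.

Independently in each round $t\ge2$, we have $X_t=\theta_{t-1}^*$ with probability $1/2$. This point is an endpoint of $\Theta$, so the projected step gives $|\theta_t-\theta_{t-1}^*|\le|\theta_{t-1}-\theta_{t-1}^*|$. The errors in rounds $t-1$ and $t$ then sum to at least $2$. Hence $\mathrm{Reg}_T$ is at least the number of such rounds. That number is binomial with parameters $T-1$ and $1/2$, and so is at least $(T-1)/2$ with probability at least $1/2$. $\square$
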